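# THE NUMBER OF UNDOMINATED FEASIBLE SETS IN RANDOM BIN PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Exact algorithms for the bin packing problem use the dominance criterion of Martello and Toth to discard ways of completing a bin. We determine the number $N$ of ways it leaves, up to a factor $1+o(1)$ in $\ln N$. We assume that the $n$ available items have independent sizes uniform on $\{1,\dots,U\}$, that $U\ln n/n\to\infty$, and that the residual capacity is larger than $U$ and asymptotically proportional to it. The answer depends on the precision of the data. Out of $e^{\Theta(\sqrt n)}$ completions, only $n^{\Theta(\ln n)}$ survive when $U=n^b$ with $b>1$, while $e^{\Theta(\sqrt n)}$ survive when $\ln U=\Omega(\sqrt n)$. For $\ln U=o(\sqrt n)$ we list the survivors in time $N^{1+o(1)}$, with high probability. No comparison between completions that stays valid when items are added can discard more.

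*Keywords.* Bin packing problem, dominance criterion, bin completion, probabilistic analysis, subset sums.

## 1. Introduction

In the *bin packing problem*, items of positive integer size must be assigned to as few bins of capacity $C$ as possible. Suppose that one item, numbered $0$, has been placed in a bin, leaving room $c<C$. Let $I=\{1,\dots,n\}$ be the other items, with sizes $s_j$, and write $s(S)=\sum_{j\in S}s_j$. A *completion* of the bin is a set $S\subseteq I$ with $s(S)\le c$.

Martello and Toth [10] showed that a completion may be discarded if its items can be packed into the items of another one, regarded as bins. This extends a criterion of Christofides, Mingozzi and Toth [3], which allows only one item inside each item. The reduction procedure of [10] looks for a completion dominating all the others, and is restricted to small cardinalities for reasons of efficiency. The bin completion algorithms of Korf [8, 9] and Fukunaga and Korf [5] branch on all the undominated completions, which they generate by applying a test during a traversal of the feasible sets.

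How many completions does the criterion leave? The evidence so far is experimental. In particular, Schreiber and Korf [12] observed that the difficulty of an instance depends on the precision of its sizes. We know of no asymptotic bound on the number $N$ of undominated completions, or on the time needed to list them, better than the number of all completions. (The analysis of Beier and Vöcking [1] concerns a different dominance, based on profits and weights.)

We answer the question for independent sizes uniform on $\{1,\dots,U\}$, where $U<c$, $U/c\to u>0$ and $U\ln n/n\to\infty$. For example, if $u\ge\frac12$, the following hold with high probability.

| Range of the sizes | $\ln N$, up to a factor $1+o(1)$ |
|---|---|
| $U=\Theta(n)$ | $\ln n\cdot\log_2\ln n$ |
| $U=n^b$, $b>1$ fixed | $(b-1)\ln n\cdot\log_2 n$ |
| $\ln U/\sqrt n\to\infty$ | $1.339\ldots\sqrt{n/u}$ |

The logarithm of the number of all completions is asymptotic to $1.813\ldots\sqrt{n/u}$. For $U\ge n^2$ the criterion of [3] does not change even this constant. Our general result covers every $u\in(0,1]$ and the intermediate precisions. It concerns one branching step, and not the size of the whole search tree.

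Informally, each subset sum of a completion gives an outside item a chance to replace that subset. A completion with many subset sums must therefore fill the bin very accurately, and integer data limit the accuracy available. The difficulty is to control completions with many items but few distinct subset sums. We describe them by a small core, in the manner of Kleitman and Winston [7], using a greedy growth of subset sums of the kind introduced by Erdős and Heilbronn [4]. The role of precision recalls the phase transition in number partitioning [2].

Section 2 characterizes the undominated completions and gives a procedure to list them. Section 3 counts them. Section 4 evaluates the result in special cases and compares the two criteria. Items that do not fit play no part, so we assume $s_j\le c$ for all $j\in I$.

## 2. Undominated completions

### 2.1. Dominance criterion

**Definition 2.1.** A set $S'$ *dominates* a set $S$ if $S$ can be divided into parts, possibly empty, one for each $j\in S'$, so that the part of $j$ has total size at most $s_j$. Two sets are *equivalent* if they have the same multiset of sizes. A completion is *undominated* if every completion dominating it is equivalent to it. We denote by $N$ the number of equivalence classes of undominated completions.

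An item $j$ common to $S$ and $S'$ can be cancelled without affecting dominance: if $j$ is not in its own part, exchange it with that part. Hence Definition 2.1 is the criterion of [10] for the feasible sets $\{0\}\cup S'$ and $\{0\}\cup S$.

**Definition 2.2.** Given an integer $\delta\ge0$, a *$\delta$-violation* of $S$ is a pair $T\subseteq S$, $j\in I\setminus S$ with
$$s(T)\le s_j\le s(T)+\delta,$$
where $T$ is not a single item of size $s_j$. If there is none, $S$ is *$\delta$-closed*. If moreover $s(S)+\delta\le c$, then $(S,\delta)$ is a *closed pair*.

The following test is that of [5, Section 2.4]; the exchange was also used in [11]. We include a proof in order to account for equal sizes.

**Lemma 2.3.** *A completion $S$ is undominated iff it is $\delta$-closed for $\delta=c-s(S)$.*

**Proof.** A violation $(T,j)$ gives the completion $(S\setminus T)\cup\{j\}$, which dominates $S$ and is not equivalent to it.

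Conversely, let $S'$ be a completion dominating $S$ and not equivalent to it. Replacing $S'$ by an equivalent set, we may assume that no size occurs in both $S\setminus S'$ and $S'\setminus S$. By cancellation, $S'\setminus S$ dominates $S\setminus S'$. It is nonempty, since otherwise $S=S'$. If $T$ is the part of an item $j\in S'\setminus S$, then $0\le s_j-s(T)\le s(S')-s(S)\le\delta$. So $(T,j)$ is a violation. □

The criterion cannot be strengthened without looking at the rest of the instance.

**Theorem 2.4.** *Given a completion $S$, enlarge the instance by an item $j^*$ of size $C-s_j$ for each $j\in I\setminus S$. If a completion $S'\subseteq I$ does not dominate $S$, then every packing having $\{0\}\cup S'$ as a bin uses more bins than the best packing having $\{0\}\cup S$ as a bin.*

**Proof.** With $\{0\}\cup S$ as a bin, $n-|S|$ further bins $\{j,j^*\}$ suffice. Suppose that as many suffice with $\{0\}\cup S'$. For each $j\notin S\cup S'$ we may bring $j$ and $j^*$ together, by exchanging $j$ with the other contents of the bin of $j^*$. Remove these full bins. At most $|S'\setminus S|$ bins remain, and they hold $S\setminus S'$ and the items $j^*$ for $j\in S'\setminus S$. No two of the latter share a bin, because $s(S')<C$. Hence $S'\setminus S$ dominates $S\setminus S'$, a contradiction. □

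Thus a single enlargement makes an undominated completion strictly better than all the inequivalent completions in $I$.

### 2.2. Procedure LIST

If $(T,j)$ is a $\delta$-violation of $S$, every $\delta$-closed superset of $S$ contains $j$. Once $\delta$ is fixed, we can therefore use the standard enumeration of a closure system (cf. Ganter [6]). Parameters are passed by value.

```
   Procedure LIST;
1    for δ := 0 to c do SEARCH(∅, ∅, δ).

   Procedure SEARCH(S, E, δ);
1    while S has a δ-violation (T, j) do S := S ∪ {j};
2    if S ∩ E ≠ ∅ or s(S) > c − δ then return;
3    if s(S) = c − δ then output S;
4    for each j ∈ I \ (S ∪ E) do
5      SEARCH(S ∪ {j}, E, δ), E := E ∪ {j}.
```

**Theorem 2.5.** *Procedure LIST outputs exactly the undominated completions. It requires $O(n^3c(c+M))$ time, where $M$ is the number of closed pairs.*

**Proof.** By induction on $n-|S|$, a call of SEARCH and its descendants reach step 3 exactly once for each closed pair $(S^*,\delta)$ with $S\subseteq S^*$ and $S^*\cap E=\emptyset$. Indeed, steps 4 and 5 classify the proper supersets by their first additional item. Correctness follows from Lemma 2.3.

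There are at most $c+1+nM$ calls. A violation can be found in $O(nc)$ time by computing which values up to $c$ are sums of zero, one, or at least two items of $S$. Hence each call takes $O(n^2c)$ time, apart from its recursive calls. □

### 2.3. Example

Let $c=20$ and $(s)=(12,9,8,6,5,3)$, and denote items by their sizes. There are eleven maximal completions. The criterion of [3] leaves
$$\{12,8\},\quad\{12,5,3\},\quad\{9,8,3\},\quad\{9,6,5\}.$$
Since $5+3=8$ and $9+3=12$, the second and third are dominated by the first, and $N=2$. When SEARCH meets $\{9,3\}$, step 1 adds $12$, and step 2 discards all supersets at once.

## 3. Number of undominated completions

### 3.1. Main result

From now on the sizes are independent and uniform on $\{1,\dots,U\}$. We let $n\to\infty$ and assume
$$U<c,\qquad U/c\to u\in(0,1],\qquad \kappa:=\ln\frac{U\ln n}{n}\to\infty. \tag{1}$$
We write *whp* for "with probability tending to 1". Put
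$$\rho=n/U=e^{-\kappa}\ln n,\qquad \nu=\rho c\sim n/u.$$
Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, $h(p)=H(\min(p,\frac12))$ and $h=h(u)$.

For $\theta\ge0$, $\alpha\ge1$, $\beta>0$ and $\gamma\in(0,\infty]$ define
$$\ell_\theta(x)=\ln(1+e^{-\theta x}),\qquad w(x)=e^{-\beta x-\alpha\ell_\theta(x)},$$
$$\Phi(\theta,\alpha,\beta)=\beta-\alpha\theta u+(\alpha-1)\gamma+\int_0^\infty\ln(1+w(x))\,dx,$$
$$\Gamma(u,\gamma)=\sup_\theta\,\inf_{\alpha,\beta}\,\Phi(\theta,\alpha,\beta).$$
When $\gamma=\infty$, only $\alpha=1$ is allowed and the term $(\alpha-1)\gamma$ is omitted. Taking $\theta=0$ shows that $\Gamma>0$, and taking $\alpha=\beta=1$ shows that $\Gamma$ is finite.

**Theorem 3.1.** *Assume* (1).

(a) *If $\kappa=o(\sqrt n)$, then whp both $\ln N$ and $\ln M$ equal $(1+o(1))\Psi$, where*
$$\Psi=\frac{\kappa}{h}\,\ln\frac{n}{\kappa^2}.$$

(b) *If $\kappa/\sqrt\nu\to\gamma\in(0,\infty]$, then whp $\ln N=(\Gamma(u,\gamma)+o(1))\sqrt\nu$.*

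In case (a), both $\kappa$ and $\ln n$ are $o(\Psi)$, and hence so is $\ln c$. Theorem 2.5 therefore gives the following.

**Corollary 3.2.** *If* (1) *holds and $\kappa=o(\sqrt n)$, Procedure LIST runs whp in time $N^{1+o(1)}$. In particular, it runs whp in time $n^{O(\ln n)}$ if $U$ is also polynomially bounded.*

Since $N\le M$, it is enough in case (a) to bound $M$ from above and $N$ from below.

### 3.2. Cores

Put $x_j=s_j\sqrt\nu/c$ and $\omega=U\sqrt\nu/c$. The $x_j$ of a completion sum to at most $\sqrt\nu$. For a completion $R$ let
$$\tau_\theta(R)=\theta\omega+\sum_{j\in R}\ell_\theta(x_j),\qquad \tau(R)=\min_{\theta\ge0}\tau_\theta(R).$$

**Lemma 3.3.** *Let $R$ be a completion with $r$ items, and let $0<\varepsilon<\frac14$.*

(i) *$R$ has at most $e^{\tau(R)}$ subsets of total size at most $U$.*

(ii) *$h(U/c)\,r\le\tau(R)\le r\ln2$.*

(iii) *$R$ has at least $\frac\varepsilon2\exp\big((1-3\varepsilon)\tau(R)-\sqrt{2r/\varepsilon}\big)$ subsets of total size at most $(1-2\varepsilon)U$.*

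**Proof.** For (i), expand $e^{\theta\omega}\prod_{j\in R}(1+e^{-\theta x_j})$. Each subset in question contributes at least 1.

For (ii), the upper bound is the case $\theta=0$. The lower bound follows from $\ln(1+e^{-y})\ge H(p)-py$ with $p=\min(U/c,\frac12)$.

For (iii), put each $j\in R$ in a random set $T$ independently with probability $p_j=1/(1+e^{\theta x_j})$. Choose $\theta$ so that $\sum x_jp_j=(1-3\varepsilon)\omega$, or take $\theta=0$ if the sum is then already smaller. By Markov's inequality, $s(T)\le(1-2\varepsilon)U$ with probability at least $\varepsilon$. The probability of the outcome $T$ is $e^{-\xi}$, where
$$\xi=\theta\sum_{j\in T}x_j+\sum_{j\in R}\ell_\theta(x_j).$$
The variable $\xi$ has mean at least $(1-3\varepsilon)\tau(R)$ and variance at most $\sum(\theta x_j)^2e^{-\theta x_j}\le r$. By Chebyshev's inequality, with probability at least $\varepsilon/2$ we have both $s(T)\le(1-2\varepsilon)U$ and $\xi\ge(1-3\varepsilon)\tau(R)-\sqrt{2r/\varepsilon}$. The bound follows. □

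The expected number of completions with $r$ items is at most
$$\binom nr\binom cr U^{-r}\le(e^2\nu/r^2)^r. \tag{2}$$
So whp no completion has more than $3\sqrt\nu$ items. Also, a $\delta$-closed set contains every item of size at most $\delta$. For fixed $\varepsilon>0$, the items of size at most $\varepsilon U$ have whp total size greater than $c$.

Given constants $\varepsilon$ and $q$, call a closed pair *regular* if $q\le|S|\le3\sqrt\nu$ and $\delta<\varepsilon U$. We have just seen that whp every closed pair with $|S|\ge q$ is regular. At most $n^q$ sets have fewer than $q$ items, and they are negligible in both parts of Theorem 3.1.

**Lemma 3.4.** *For each $\eta\in(0,1)$ there are positive constants $\varepsilon,q,a$, and a rule assigning to each regular pair $(S,\delta)$ a "core" $R\subseteq S$, such that the following holds for large $n$.*

*Fix a set $R\subseteq I$, sizes for its items with $s(R)\le c$, and an integer $c'\le c$. Let the other sizes be independent, with a common law $\mu$ on $\{1,\dots,U\}$ satisfying $1/(2U)\le\mu(v)\le2/U$ for all $v$. Then the expected number of regular pairs with core $R$ and $s(S)+\delta=c'$ is at most*
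$$n^q\,g^{-1}e^{-\rho g/16},\qquad\text{where } g=a\,e^{(1-\eta)\tau(R)}. \tag{3}$$

**Proof.** Choose $\varepsilon$ with $3\varepsilon+6\varepsilon/h\le\eta$, and an integer $L$ with $(1+\ln L)/L\le\varepsilon/8$. Put $q=L+\lceil2(L+1)/(\varepsilon u)\rceil$ and $V=(1-\varepsilon)U$.

*Construction of the core.* Let $Q=(y_1,\dots,y_q)$ be the $q$ largest items of $S$, in nonincreasing order of size with ties broken by index, and let $X=s_{y_q}$. For $R\subseteq S\setminus Q$ put
$$A(R)=\{s(T)+d:\ T\subseteq R,\ d=0,\dots,\delta\}\cap[0,V].$$
Call a positive integer $x$ a *near-period* of a set $A$ if, for some $t\le V$,
$$|A\cap(A+x)\cap[0,t]|>\varepsilon\,|A\cap[0,t]|.$$
Start with $R=\emptyset$. As long as some item of $S\setminus(Q\cup R)$ has a size that is not a near-period of $A(R)$, add the first such item to $R$. The final $R$ is the core.

Write $A=A(R)$ and $r=|R|$, and let $\Pi$ be the set of near-periods of $A$ in $[1,X]$. All items of $P=S\setminus(Q\cup R)$ have their sizes in $\Pi$.

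*The set $A$ is large.* Let $f(t)$ count the points of the current set $A(R)$ in $[0,t]$. Adding an item of size $x$ replaces $f(t)$, for every $t\le V$, by at least $(1-\varepsilon)f(t)+f(t-x)$. By induction,
$$|A\cap[0,t]|\ge(1-\varepsilon)^r\,\big|\{(T,d):\ T\subseteq R,\ 0\le d\le\delta,\ s(T)+d\le t\}\big|.$$
Take $t=V$ and apply Lemma 3.3(iii), recalling that $\delta<\varepsilon U$. We have $(1-\varepsilon)^r\ge e^{-2\varepsilon r}$ and $\sqrt{2r/\varepsilon}\le\varepsilon r+1/(2\varepsilon^2)$. For large $n$, Lemma 3.3(ii) gives $r\le2\tau(R)/h$. With $a=\frac\varepsilon2e^{-1/(2\varepsilon^2)}$ we obtain
$$|A|\ge(\delta+1)\,g. \tag{4}$$

*Forbidden sizes.* Put
$$z_l=s_{y_q}+s_{y_{q-1}}+\dots+s_{y_{q-l}}\quad(l=1,\dots,L),\qquad Z=\bigcup_{l=1}^L(A+z_l).$$
Since $z_L\le(L+1)c/(q-L)\le\varepsilon U$, we have $Z\subseteq[1,U]$. Each element of $Z$ exceeds a sum of at least two items of $S$ by an amount between $0$ and $\delta$. Hence no item outside $S$ has its size in $Z$.

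*Near-periods are few.* Let $A=\{a_1<\dots<a_m\}$, and let $W$ be the largest number of points of $A$ among $X$ consecutive integers. Clearly $m\le|Z|$. Also $LW\le|Z|$, because the shifts $z_l$ are at least $X$ apart.

If $x$ is a near-period, then for some $m'$ more than $\varepsilon m'$ of the indices $i\le m'$ satisfy $a_i-x\in A$. So the sum of $1/i$ over all $i$ with $a_i-x\in A$ exceeds $\varepsilon$. For a given $i$, at most $\min(i,W)$ values $x\in[1,X]$ satisfy $a_i-x\in A$. Summing over $x\in\Pi$, we get
$$\varepsilon|\Pi|\le\sum_{i=1}^m\frac{\min(i,W)}{i}\le W\Big(1+\ln\frac{|Z|}{W}\Big)\le\frac{|Z|}{L}(1+\ln L).$$
The last step uses the fact that $W(1+\ln(|Z|/W))$ increases with $W$ on $(0,|Z|]$. Therefore
$$|\Pi|\le|Z|/8. \tag{5}$$

*Counting.* Fix $\delta$ and one of the at most $n^q$ sequences $Q$, and expose the sizes of $y_2,\dots,y_q$. This determines $A$, $\Pi$ and $Z$, none of which depends on $s_{y_1}$. Unless (4), (5) and $Z\subseteq[1,U]$ hold, there is nothing to count.

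There remain $n'=n-r-q\ge n/2$ items outside $R\cup Q$. For a subset $P$ of them to give a pair of the required kind, its sizes must lie in $\Pi$ and the sizes of the others must avoid $Z$. In addition, $s_{y_1}$ must take the single value that makes $s(S)+\delta=c'$. Summing the probabilities over $P$ gives at most
$$\frac2U\,\big(\mu(\Pi)+1-\mu(Z)\big)^{n'}\le\frac2U\,e^{-\rho|Z|/8}\le\frac2U\,e^{-(\delta+1)\rho g/8},$$
because $\mu(Z)-\mu(\Pi)\ge|Z|/(4U)$ by (5).

Finally sum over $\delta\ge0$, using $e^y-1\ge ye^{y/2}$. The result is at most $16(ng)^{-1}e^{-\rho g/16}$ for each $Q$, which proves (3). □

### 3.3. Upper bounds

**Proof of the upper bound in Theorem 3.1(a).** Fix $\eta<\frac13$ and put $k=\kappa/((1-3\eta)h)$. Apply Lemma 3.4 with $\mu$ uniform. By Lemma 3.3(ii), for large $n$ a core with $r$ items has $g\ge ae^{(1-2\eta)hr}$.

If $r>k$, then
$$\rho g\ge a\,e^{\eta hr}\ln n\ge32\,r\ln n$$
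for large $n$, since $k\to\infty$. There are at most $n^r$ possible cores with $r$ items. So, for each $c'$, the cores with $r>k$ contribute $o(n^q)$ to the expected number of regular pairs.

The right side of (2) increases for $r\le\sqrt\nu$, and $k=o(\sqrt\nu)$. Hence the cores with $r\le k$ contribute at most
$$a^{-1}n^q(k+1)(e^2\nu/k^2)^k=\exp\Big(\frac{(1+o(1))\Psi}{1-3\eta}\Big).$$
There are $c+1=e^{o(\Psi)}$ values of $c'$. Markov's inequality gives the bound on $M$, since $\eta$ is arbitrary. □

In case (b) a plain first moment is too large, because of rare instances with many very small items. We correct for these by a change of measure.

**Proof of the upper bound in Theorem 3.1(b).** Fix $\zeta\in(0,1)$. A core has $\tau(R)\le3\sqrt\nu\ln2$, so for large $n$ the minimum defining $\tau(R)$ is attained in $[0,3/u]$. Moreover $|\partial\tau_\theta(R)/\partial\theta|\le2\sqrt\nu$.

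For each $\theta\in[0,3/u]$ choose $\alpha,\beta$ with $\Phi(\theta,\alpha,\beta)<\Gamma+\zeta$. Finitely many of the open intervals with centre $\theta$ and radius $\zeta/(2\alpha)$ cover $[0,3/u]$. We thus obtain a finite list of triples $(\theta,\alpha,\beta)$, and we can assign to each core, as a function of its sizes, a triple for which
$$\alpha\tau(R)\ge\alpha\tau_\theta(R)-\zeta\sqrt\nu.$$
Apply Lemma 3.4 with $c'=c$ and $\eta=\zeta/(3\max\alpha)$.

Consider one triple and a core assigned to it. We have
$$g^{-1}e^{-\rho g/16}\le(16\alpha/\rho)^{\alpha-1}g^{-\alpha},\qquad 1/\rho\le e^\kappa,\qquad \alpha\eta\,\tau(R)\le\zeta\sqrt\nu.$$
Using also $\sum_{j\in R}x_j\le\sqrt\nu$, we find that for large $n$ the quantity (3) is at most
$$B\prod_{j\in R}w(x_j),\qquad\text{where } B=\exp\big((\beta-\alpha\theta u+(\alpha-1)\gamma+3\zeta)\sqrt\nu\big). \tag{6}$$

Put $G=\prod_{j\in I}(1+w(x_j))$ and $m_0=\mathbb E[1/(1+w(x_1))]$. Let $\mu$ be the law with
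$$\mu(v)=\frac{1}{Um_0\,(1+w(v\sqrt\nu/c))}.$$
Since $0\le w\le1$, this law satisfies the hypothesis of Lemma 3.4.

Let $N_R$ be the number of regular pairs with core $R$ and $s(S)+\delta=c$ if $R$ is assigned our triple, and $0$ otherwise. Condition on the sizes in $R$. The factors of $1/G$ belonging to the other items change their law to $\mu$, so (6) gives
$$\mathbb E\big[N_R/G\ \big|\ (s_j)_{j\in R}\big]\le B\,m_0^{\,n-|R|}\prod_{j\in R}\frac{w(x_j)}{1+w(x_j)}.$$
Thus $\mathbb E[N_R/G]\le B\,m_0^{\,n-|R|}(1-m_0)^{|R|}$. Summing over $R\subseteq I$ gives $\mathbb E[\sum_RN_R/G]\le B$, and so whp $\sum_RN_R\le nBG$.

Now $\ln G$ is a sum of independent terms in $[0,1]$. Its mean is $\sqrt\nu$ times a Riemann sum of mesh $\sqrt\nu/c\to0$. By Chebyshev's inequality, whp
$$\ln G=\Big(\int_0^\infty\ln(1+w(x))\,dx+o(1)\Big)\sqrt\nu. \tag{7}$$
Adding over the finite list of triples, we get whp $\ln N\le(\Gamma+5\zeta)\sqrt\nu$. □

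### 3.4. Lower bounds

Call a completion $S$ *isolated* if no item outside $S$ has its size in $[s(T),s(T)+c-s(S)]$ for any $T\subseteq S$. Such a completion is undominated by Lemma 2.3. Taking for $T$ the single items shows that no other completion is equivalent to it. So $N$ is at least the number of isolated completions.

Reserve a set $Y$ of $\lceil n^{0.9}\rceil$ items. Divide $\{1,\dots,U\}$ into $\lceil n^{3/4}\rceil$ intervals, called *cells*, whose lengths differ by at most one. Each has length $(1+o(1))Un^{-3/4}\to\infty$. By Chernoff's bound, whp every cell receives $(1+o(1))n^{1/4}$ unreserved items.

Condition on such an assignment of the unreserved items to cells. The sizes remain independent, each unreserved size is uniform on its cell, and $\sum_j\Pr(s_j=v)\le2\rho$ for every $v$.

**Lemma 3.5.** *Fix $\varepsilon>0$. Let $\mathcal R$ be a family of sets of unreserved items and let $t\ge1$, both determined by the assignment. Suppose that, for all sizes compatible with the assignment, each $R\in\mathcal R$ satisfies $\varepsilon U\le c-s(R)\le U$ and has at most $t$ subsets of total size at most $U$. If $\rho t\to0$ and $|\mathcal R|\ge nt$, then whp $N\ge|\mathcal R|/(nt)$.*

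**Proof.** Let $D=\lceil1/(\rho t\ln n)\rceil$. Then $\rho tD\to0$, and $D\le\varepsilon U$ for large $n$. Call $(R,y)\in\mathcal R\times Y$ *tight* if $0\le c-s(R)-s_y<D$. Given all unreserved sizes, this has probability exactly $D/U$. The number of tight pairs therefore has mean
$$m=|\mathcal R|\,|Y|\,D/U\ge\frac{|\mathcal R|}{t\,n^{0.1}\ln n}\to\infty.$$

Pairs with different $y$ are uncorrelated. For $R\ne R'$, both $(R,y)$ and $(R',y)$ can be tight only if $|s(R)-s(R')|<D$. Exposing last an item of their symmetric difference, we see that this has probability $O(Dn^{3/4}/U)$. The variance is thus at most $m+O(m^2n^{3/4}/|Y|)=o(m^2)$, and whp there are at least $3m/4$ tight pairs.

The set $R\cup\{y\}$ has at most $2t$ subsets of total size at most $U$. Given sizes for its items that make the pair tight, it fails to be isolated with probability at most $4\rho tD=o(1)$. By Markov's inequality, whp at most $m/4$ tight pairs fail. Hence $N\ge m/2\ge|\mathcal R|/(nt)$. □

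**Proof of the lower bound in Theorem 3.1(a).** Fix $0<\varepsilon<u/4$ and put
$$u'=\frac{u}{1-3\varepsilon},\qquad k=\Big\lfloor\frac{(1-\varepsilon)\kappa}{h(u')}\Big\rfloor,\qquad t=e^{(1-\varepsilon)\kappa},\qquad J=\Big[\frac{(1-2\varepsilon)c}{k},\frac{(1-\varepsilon)c}{k}\Big].$$
Consider any $k$ items with sizes at least $(1-2\varepsilon)c/k$. For large $n$, a subset of total size at most $U$ contains at most $u'k$ of them. So there are at most $e^{h(u')k}\le t$ such subsets.

We show that whp $\ln N\ge(1-o(1))\,k\ln(n/\kappa^2)$, which suffices as $\varepsilon\to0$. By passing to subsequences we may treat two cases separately.

*Case 1: $\kappa\ge\sqrt{\ln n}$.* Here $\rho t\to0$. Since $k=o(\sqrt n)$, the interval $J$ is much longer than a cell, and at least $\varepsilon n/(2k)$ unreserved items have their cells inside $J$. Let $\mathcal R$ consist of all sets of $k$ such items. Then
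$$\varepsilon c\le c-s(R)\le2\varepsilon c\le U,\qquad |\mathcal R|\ge\big(\varepsilon n/(2k^2)\big)^k.$$
Since $\ln(nt)=o(\Psi)$, Lemma 3.5 gives the result.

*Case 2: $\kappa<\sqrt{\ln n}$.* Here we do not condition on cells. Note that $U=n^{1+o(1)}$, while $k^k$ and $t$ are $n^{o(1)}$.

Call a set $S$ of $k$ items *full* if $s(S)=c$ and all its sizes are at least $(1-2\varepsilon)c/k$. Call it *good* if it is full and isolated. Let $Z(S)$ be its set of subset sums in $[1,U]$. For a full set, $\rho|Z(S)|\le\rho t=o(\ln n)$.

If $k-1$ of the sizes lie in $J$, exactly one value of the last size in $\{1,\dots,U\}$ makes $S$ full. So $S$ is full with probability at least $(\varepsilon/(2k))^k/U$, and it is good with probability
$$p=\mathbb E\big[\mathbf 1_{S\text{ full}}\,(1-|Z(S)|/U)^{n-k}\big]\ge n^{-1-o(1)}.$$
The number of good sets has mean $m=\binom nkp=n^{(1-o(1))k}$. We estimate its second moment.

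Two distinct sets are both full with probability at most $U^{-2}$, and at most a fraction $k^2/n$ of all pairs of sets intersect. Intersecting pairs therefore contribute at most $m+n^{-1+o(1)}m^2$.

Now let $S$ and $S'$ be disjoint. If both are full and $Z(S)\cap Z(S')\ne\emptyset$, then $s(T)=s(T')$ for some nonempty $T\subset S$ and $T'\subset S'$. These subsets are proper, because $U<c$. Expose last one item from each of $T$, $S\setminus T$ and $S'\setminus T'$. This bounds the probability of the event by $4^kU^{-3}=o(p^2)$.

If both are full and $Z(S)\cap Z(S')=\emptyset$, then, given their sizes, both are good with probability at most
$$\Big(1-\frac{|Z(S)|+|Z(S')|}{U}\Big)^{n-2k}\le(1+o(1))\Big(1-\frac{|Z(S)|}{U}\Big)^{n-k}\Big(1-\frac{|Z(S')|}{U}\Big)^{n-k}.$$
So disjoint sets are both good with probability at most $(1+o(1))p^2$. The second moment is $(1+o(1))m^2$, and whp $N\ge m/2$. □

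**Proof of the lower bound in Theorem 3.1(b).** Fix $\theta$ with $\inf_{\alpha,\beta}\Phi>0$. Then $\theta u<\gamma$, since otherwise letting $\alpha\to\infty$ and then $\beta\to0$ would make $\Phi$ negative. Hence $\Phi\to\infty$ as $\alpha\to\infty$, as $\beta\to\infty$, and as $\beta\to0$ with $\alpha$ bounded. The infimum is therefore attained, say at $(\alpha,\beta)$.

Put $p(x)=w(x)/(1+w(x))$ and $\sigma=\theta u+\int p\,\ell_\theta$, all integrals being over $(0,\infty)$. The optimality conditions for $\beta$ and $\alpha$ are
$$\int xp(x)\,dx=1,\qquad \sigma\le\gamma,\ \text{ with equality if }\alpha>1.$$
Since $H(p)=\ln(1+w)+\beta xp+\alpha p\,\ell_\theta$, they give
$$\Phi(\theta,\alpha,\beta)=\int H(p)-\sigma. \tag{8}$$

Fix a small $\varepsilon>0$. From a cell with left endpoint $v$ and $m_v$ unreserved items, choose $\lfloor(1-\varepsilon)\,p(v\sqrt\nu/c)\,m_v\rfloor$ items. Let $\mathcal R$ consist of all sets obtained by making such a choice in every cell.

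On the scale of the $x_j$, a cell has length $(1+o(1))\Delta$, where $\Delta=n^{1/4}/\sqrt\nu\to0$. It holds $(1+o(1))\Delta\sqrt\nu\to\infty$ items. Also $p(x)\le e^{-\beta x}$. Riemann sums, Stirling's formula and the concavity of $H$ now give, uniformly over $R\in\mathcal R$ and over compatible sizes,
$$s(R)=(1-\varepsilon+o(1))\,c,\qquad \tau_\theta(R)=\Big(\sigma-\varepsilon\int p\,\ell_\theta+o(1)\Big)\sqrt\nu,$$
$$\ln|\mathcal R|\ge\Big((1-\varepsilon)\int H(p)-o(1)\Big)\sqrt\nu.$$

By Lemma 3.3(i) we may take $t=\exp\big((\sigma-\frac\varepsilon2\int p\,\ell_\theta)\sqrt\nu\big)$. Then $\rho t\to0$, because $\sigma\le\gamma$ and $\int p\,\ell_\theta>0$. For small $\varepsilon$, (8) shows that $|\mathcal R|\ge nt$. Lemma 3.5, with $\varepsilon/2$ in place of $\varepsilon$, gives whp
$$\ln N\ge\Big((1-\varepsilon)\int H(p)-\sigma-o(1)\Big)\sqrt\nu.$$
Let $\varepsilon\to0$, use (8), and take the supremum over $\theta$. □

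## 4. Special cases and comparisons

For $u\ge\frac12$ the constant $\Gamma$ can be expressed through the dilogarithm. Let
$$\Lambda(\lambda)=\int_0^\infty\ln(1+\lambda e^{-x})\,dx=\sum_{j\ge1}\frac{(-1)^{j-1}\lambda^j}{j^2}\qquad(0<\lambda\le1).$$

**Corollary 4.1.** *If $u\ge\frac12$, then*
$$\Gamma(u,\gamma)=\min_{\alpha\ge1}\Big(2\sqrt{\Lambda(2^{-\alpha})}+(\alpha-1)\gamma\Big).$$
*For $\gamma\ge0.42$, including $\gamma=\infty$, this equals $2\sqrt{\Lambda(1/2)}=1.339\ldots$.*

**Proof.** By convexity, $\ell_\theta(x)\ge\ln2-\theta x/2$. Hence
$$\Phi(\theta,\alpha,\beta+\alpha\theta/2)\le\Phi(0,\alpha,\beta)+\alpha\theta(\tfrac12-u),$$
and the supremum is attained at $\theta=0$. Minimizing $\Phi(0,\alpha,\beta)=\beta+\Lambda(2^{-\alpha})/\beta+(\alpha-1)\gamma$ over $\beta$ gives the formula.

The resulting function of $\alpha$ is convex, because $\Phi$ is convex in $(\alpha,\beta)$. Its derivative at $\alpha=1$ is $\gamma-\ln2\cdot\ln(3/2)/\sqrt{\Lambda(1/2)}=\gamma-0.419\ldots$. □

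We next compare with the *one-to-one* criterion of [3], in which each part in Definition 2.1 has at most one item.

**Theorem 4.2.** *Under* (1), *whp the number of completions is $\exp((\pi/\sqrt3+o(1))\sqrt\nu)$. If $U\ge n^2$, the same holds for the number of classes undominated under the one-to-one criterion.*

**Proof.** Take $w(x)=e^{-\beta x}$ with $\beta=\pi/\sqrt{12}$, and put $p=w/(1+w)$. Then
$$\int xp=1,\qquad \int H(p)=\beta+\int\ln(1+w)=\pi/\sqrt3.$$
There are at most $e^{\beta\sqrt\nu}\prod_{j\in I}(1+w(x_j))$ completions, so the computation (7) gives the upper bound. The family $\mathcal R$ built from $p$ as in the last proof of Section 3.4 gives the first lower bound.

For the one-to-one criterion, the proof of Lemma 2.3 holds with violations restricted to $|T|\le1$. The proof of Lemma 3.5 then holds with $t$ bounding only the number of subsets with at most one item. We can take $t=O(\sqrt n)$, and $\rho t\to0$ since $U\ge n^2$. The same family $\mathcal R$ gives the second lower bound. □

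The fall from $e^{\Theta(\sqrt n)}$ to $n^{\Theta(\ln n)}$ for $U=n^b$, $b\ge2$, is therefore due to the possibility of replacing several items by one.

Finally, let the sizes range over the whole capacity, as in class (1) of [10] with $C=100$. When $C$ and $n$ are comparable, the number of undominated completions is whp either 1 or superpolynomial.

**Corollary 4.3.** *Let the sizes in $I$ be independent and uniform on $\{1,\dots,C\}$, where $n/C\to\lambda\in(0,\infty)$. Let $c<C$ be nonrandom, with $c/C$ bounded away from $0$. With probability tending to $1-e^{-\lambda}$ some item has size $c$, and then $N=1$. Conditionally on there being no such item, whp*
$$N=n^{(1+o(1))\log_2\ln n}.$$

**Proof.** An item of size $c$ dominates every completion. There is none with probability $(1-1/C)^n\to e^{-\lambda}$. In that case, whp $\Theta(n)$ items fit, and given their number, their sizes are independent and uniform on $\{1,\dots,c-1\}$. Theorem 3.1(a) applies with $U=c-1$, $u=1$ and $\kappa=\ln\ln n+O(1)$. □
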